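# On polynomial functional regression beyond linear regularization

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study polynomial functional regression of order $2\le p\le\infty$ with kernels of bounded, geometrically weighted nuclear norm. The predictor is only assumed to be bounded, with second-moment eigenvalues $O(j^{-\alpha})$ for some $\alpha>1$. Under Gaussian noise we determine the best worst-case convergence exponent of linear estimators and of arbitrary estimators. We also construct a polynomial-time estimator whose exponent is always better than the linear one, and whose error bound allows a misspecified model. If the tensor PCA conjecture holds, no polynomial-time estimator has a better exponent. For $p=\infty$ and $\alpha\ge2$, the linear, polynomial-time and unrestricted exponents are $1/2$, $3/5$ and $2/3$. The main tool is a computable bound for Gaussian tensors with arbitrarily correlated entries.

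## 1. Introduction

Many prediction problems have a curve or an image as input and a number as output. When the dependence is linear, the attainable accuracy is well understood in terms of the covariance spectrum of the input [7, 13, 29]. If the eigenvalues decay like $j^{-\alpha}$ and the slope ranges over a ball of $L^2$, the optimal excess risk for $N$ samples has order $N^{-\alpha/(\alpha+1)}$.

Polynomial functional regression (PFR) was proposed by Yao and Müller [28]. Holzleitner and Pereverzyev [15] proved finite sample bounds for it under general spectral regularization. Their work raises two questions.

The first concerns the cost of the order $p$. Their experiment suggests that a higher order does no harm. Their bounds do not decide this, because the assumptions involve moments of the predictor up to order $2p$.

The second concerns the method. They note that their scheme remains linear even with several regularization parameters (see also [9]), and they mention neural networks as an alternative. How much can a nonlinear method gain, and how much of that gain is computable?

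Algebraic rates for analytic maps of infinite-dimensional inputs have been studied under other assumptions, see e.g. [2, 14, 17]. For norm-bounded networks, the distribution-free polynomial-time guarantees of [10, 30] are obtained by kernel methods. Minimizing over the networks themselves has statistical advantages but is computationally difficult [3, 21]. Semidefinite relaxations give efficient methods for tensor completion [5, 8]. We are not aware of earlier matching rates for efficient estimators when only the covariance spectrum of the input is restricted.

We answer both questions for kernels of bounded nuclear norm, in the worst case over bounded predictors with eigenvalues $O(j^{-\alpha})$. With the convention $1/\infty=0$, the rates are $N^{-\beta+o(1)}$, where $\beta=1-1/\gamma$:

| Estimators | $\gamma$ | $\beta$ for $p=\infty$, $\alpha\ge2$ |
|---|---|---|
| linear in the responses | $\gamma_{\rm lin}=2+\frac{\alpha-1}{p}$ | $1/2$ |
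| polynomial time (optimality is conditional) | $\gamma_{\rm eff}=\min\{1+\alpha,\ \frac52+\frac{\alpha-1}{p}\}$ | $3/5$ |
| arbitrary | $\gamma_{\rm opt}=\min\{1+\alpha,\ 3+\frac{\alpha-2}{p}\}$ | $2/3$ |

In more detail, we do the following:

- Construct an estimator with exponent $\beta_{\rm eff}$. It uses the curves only through their Gram matrix, does not need $\alpha$, and runs in time polynomial in $N$, uniformly in $p$. For responses with exponential tails it satisfies an oracle inequality without any model assumption.
- Prove the lower bounds of the table under Gaussian noise. The middle one holds unconditionally for estimators of degree $N^{o(1)}$ in the responses. Under the tensor PCA conjecture it holds for all polynomial-time estimators.
- Show that, for $\alpha\ge2$, the last column also describes norm-bounded networks of bounded depth with any entire, non-polynomial activation.

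The main new ingredient is Lemma 2. Consider a Gaussian tensor in $(\mathbb R^d)^{\otimes l}$ with any covariance $\Sigma$. The lemma gives a computable bound on its injective norm whose mean is
$$\sqrt{d\|\Sigma\|}+(\|\Sigma\|\operatorname{Tr}\Sigma)^{1/4}$$
at most, up to logarithms and a power of $l$. For independent entries this is the known bound $d^{l/4}$ [16, 22]. Correlated tensors are studied in [4] without a computational requirement.

Several ideas in the proof come from elsewhere. The Cauchy–Schwarz step for three-way tensors is from [5, 16], and we express it through the partial transpose [25]. The splitting into heavy and light parts is a basis-free analogue of the decompositions for semirandom constraint satisfaction [1, 12], arranged as a tensor train [24]. The risk analysis uses the offset argument of [19].

Section 2 contains the setting, the auxiliary estimates and the main results. Section 3 explains how the estimator is computed. Section 4 presents the example that gives the lower bounds.

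## 2. Setting and main result

### 2.1. Overall setting and assumptions

Let $H=L^2(\mathbb I)$, where $\mathbb I$ is a Euclidean domain. Let $(X,Y)$ be a random pair in $H\times\mathbb R$, and let $(X_i,Y_i)$, $i\le N$, be independent copies. The prediction risk is $\mathcal E(f)=\mathbb E(Y-f(X))^2$. For an estimator, this expectation also covers the sample and any randomization.

**Assumption 1.** $\|X\|\le\kappa$ almost surely.

**Assumption 2.** The eigenvalues $\mu_1\ge\mu_2\ge\dots$ of $\mathbb E(X\otimes X)$ satisfy $\mu_j\le c_0j^{-\alpha}$, where $\alpha>1$.

**Assumption 3.** $\mathbb E\exp(|Y|/M)\le2$.

A polynomial functional of order $p$ has the form
$$U(x)=u_0+\sum_{l=1}^p\langle u_l,x^{\otimes l}\rangle,\qquad u_l\in H^{\otimes l}=L^2(\mathbb I^l).$$
The *nuclear norm* $\|u_l\|_*$ is the infimum of $\sum_k\prod_j\|v_{k,j}\|$ over all representations $u_l=\sum_kv_{k,1}\otimes\dots\otimes v_{k,l}$. We put $\|u_0\|_*=|u_0|$.

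**Definition 1.** Fix $R>0$ and $\rho>\kappa$. For $2\le p\le\infty$, the class $\mathcal U_p$ consists of the functionals that admit kernels with
$$\sum_{l=0}^p\rho^l\|u_l\|_*\le R.\tag{1}$$

After rescaling $X$, we assume from now on that $\kappa=1<\rho$. Constants $c,C$ may depend on $\rho,R,c_0,\alpha,M$. In Theorem 2 and Section 4 they may also depend on the order and the noise level.

To compare methods we use the model $Y=U(X)+\varepsilon$, where $\varepsilon\sim N(0,\sigma^2)$ is independent of $X$ and $\sigma>0$. This model satisfies Assumption 3. Put
$$\mathcal R_N(\hat f)=\sup\ \mathbb E\big(\hat f(X)-U(X)\big)^2,$$
with the supremum over $U\in\mathcal U_p$ and over all laws of $X$ satisfying Assumptions 1 and 2.

An estimator has *degree $D$* if $\hat f(x)$ is a polynomial of degree at most $D$ in $Y_1,\dots,Y_N$. Its coefficients may depend on $x$, the $X_i$ and independent randomness. It is *linear* if $D=1$. All schemes of [15] and their multi-parameter versions are linear when the parameters are chosen without the responses.

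An estimator runs in *polynomial time* if each value $\hat f(x)$ is computed in time polynomial in $N$. We allow exact real arithmetic, symmetric eigenvalue decompositions and Gaussian sampling. The following conjecture is used only where it is named. See [22] for its origin and [6, 16, 18] for evidence.

**Tensor PCA conjecture of order $l\ge3$.** Let $v$ be uniform on $\{\pm\bar d^{-1/2}\}^{\bar d}$, and let $W\in(\mathbb R^{\bar d})^{\otimes l}$ have independent standard normal entries. For no $\epsilon>0$ does a randomized polynomial-time test distinguish $W$ from $\bar d^{\,l/4-\epsilon}v^{\otimes l}+W$ with both error probabilities tending to zero as $\bar d\to\infty$.

### 2.2. Tensor norms and related auxiliary estimates

All spaces in this subsection are finite-dimensional, and the constants are absolute. The Gaussian width of a set $\mathcal K\subset\mathbb R^n$ is $\omega(\mathcal K)=\mathbb E\sup_{z\in\mathcal K}\langle g,z\rangle$, where $g$ is standard normal. It is additive under Minkowski sums.

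Read a centred Gaussian element $G$ of $V\otimes V'$ as a matrix. Its *marginals* on $V$ and $V'$ are $\mathbb EGG^\top$ and $\mathbb EG^\top G$. Both have trace $\mathbb E\|G\|_{\rm HS}^2$. With more factors, marginals are defined by grouping the factors in two. We call $G$ *normalized* if its covariance is at most the identity. Two facts follow directly from the definitions.

- **(F1)** If $G$ is normalized, its marginal on $V$ has norm at most $\dim V'$.
- **(F2)** An orthogonal projection in $V'$ does not increase the marginal on $V$, and it keeps $G$ normalized.

We need two compact, convex, symmetric sets. The first, $\mathcal K_2(V,V')$, is the unit ball of the trace norm in $V\otimes V'$.

For the second, let $\Gamma$ be the partial transpose of operators on $V\otimes V'$, defined by
$$\big((x\otimes z)(x'\otimes z')^\top\big)^\Gamma=(x\otimes z')(x'\otimes z)^\top .$$
Read $u\in V\otimes\mathbb R^d\otimes V'$ as a matrix with $d$ rows. Then $\mathcal K_3(V,V')$ is the set of $u$ for which there are $\Xi,\Omega$ with
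$$\begin{pmatrix}\Xi&u\\u^\top&\Omega\end{pmatrix}\succeq0,\qquad \operatorname{Tr}\Xi\le1,\qquad\operatorname{Tr}\Omega\le1,\qquad\Omega^\Gamma=\Omega.\tag{2}$$
It contains $x\otimes y\otimes z$ whenever the three factors have norm at most one: take $\Xi=yy^\top$ and $\Omega=(x\otimes z)(x\otimes z)^\top$.

**Lemma 1.** Let $t\ge\max(d,2)$, $1\le a,b\le t$, $\dim V\le a$ and $\dim V'\le b$. Let $B$ be a normalized Gaussian element of $V\otimes\mathbb R^d\otimes V'$ whose marginals on $V$ and $V'$ have norms at most $t^2/a$ and $t^2/b$. Then
$$\mathbb E\sup_{u\in\mathcal K_3(V,V')}\langle B,u\rangle\le C\sqrt{t\log t}.$$

**Lemma 2.** Let $l\ge2$ and $t\ge\max(d,2)$. Let $A:\mathbb R^n\to(\mathbb R^d)^{\otimes l}$ be linear, with $\|A\|\le1$ and $\|A\|_{\rm HS}\le t$. There is a set $\mathcal K(A)\subset\mathbb R^n$, a sum of at most $Cl\log^2t$ linear images of sets $\mathcal K_2$ and $\mathcal K_3$, such that
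$$A^*u\in\mathcal K(A)\ \text{ whenever }\|u\|_*\le1,\qquad\omega(\mathcal K(A))\le Cl^{3/2}\sqrt t\,\log^{5/2}t.$$

We will use two known inequalities.

**Lemma 3** ([27, Theorem 4.1.1], after integrating the tail bound). If both marginals of a centred Gaussian $G\in V\otimes V'$ have norm at most $v$, then
$$\mathbb E\|G\|_{\rm op}^2\le2v\big(1+\log(\dim V+\dim V')\big).$$

**Lemma 4** (contraction, see [20]). Let $\mathcal C\subset[-R,R]^n$, let $\psi$ be a bounded function on $\mathcal C$, and let $\ell_1,\dots,\ell_n$ be $\Lambda$-Lipschitz on $[-R,R]$. For independent uniform signs $s_j$,
$$\mathbb E\sup_{F\in\mathcal C}\Big[\sum_js_j\ell_j(F_j)-\psi(F)\Big]\le\mathbb E\sup_{F\in\mathcal C}\Big[\Lambda\sum_js_jF_j-\psi(F)\Big].$$

*Proof of Lemma 1.* Let $B_1,\dots,B_d\in V\otimes V'$ be the slices of $B$, and put $T=\sum_i\operatorname{vec}(B_i)\operatorname{vec}(B_i)^\top$. Positivity in (2) gives
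$$s^2\operatorname{Tr}\Xi-2s\langle B,u\rangle+\langle\Omega,T\rangle\ge0\quad\text{for all real }s.$$
Hence $\langle B,u\rangle^2\le\langle\Omega,T\rangle$. By (F1), $\|\mathbb ET\|\le d$. Since $\Omega=\Omega^\Gamma$ is positive with trace at most one,
$$\langle B,u\rangle^2\le d+\|(T-\mathbb ET)^\Gamma\|_{\rm op}.\tag{3}$$

Put $Q(B,B')=\sum_iB_i\otimes B_i'^\top$. Comparing entries shows that $T^\Gamma$ equals $Q(B,B)$ up to a fixed permutation of the columns.

Let $B'$ be an independent copy of $B$. The pair $(B\pm B')/\sqrt2$ has the law of $(B,B')$. Together with Jensen's inequality this gives
$$\begin{aligned}\mathbb E\|(T-\mathbb ET)^\Gamma\|_{\rm op}&\le\mathbb E\|Q(B,B)-Q(B',B')\|_{\rm op}\\&=\mathbb E\|Q(B,B')+Q(B',B)\|_{\rm op}\le2\,\mathbb E\|Q(B,B')\|_{\rm op}.\end{aligned}\tag{4}$$

Given $B'$, the matrix $Q=Q(B,B')$ is Gaussian. For $\xi\in V\otimes V'$, put $\xi_i=(I\otimes B_i')\xi$. Then
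$$\langle\xi,\mathbb E_BQQ^\top\xi\rangle=\sum_{i,i'}\big\langle\xi_i,(\mathbb EB_iB_{i'}^\top\otimes I)\xi_{i'}\big\rangle\le b\sum_i\|\xi_i\|^2.$$
The inequality is (F1), because the block matrix $(\mathbb EB_iB_{i'}^\top)_{i,i'}$ is the marginal of $B$ on $V\otimes\mathbb R^d$. This and the symmetric argument yield
$$\|\mathbb E_BQQ^\top\|\le b\Big\|\sum_iB_i'^\top B_i'\Big\|,\qquad\|\mathbb E_BQ^\top Q\|\le a\Big\|\sum_iB_i'B_i'^\top\Big\|.$$

Now $\|\sum_iB_i'^\top B_i'\|$ is the squared operator norm of $B'$ as a matrix in $(V\otimes\mathbb R^d)\otimes V'$. The marginals of this matrix are bounded by $b$ and $t^2/b$, and $b\le t^2/b$. By Lemma 3, the first right-hand side has mean at most $Ct^2\log t$. The same holds for the second.

Applying Lemma 3 to $Q$ gives $\mathbb E\|Q\|_{\rm op}^2\le Ct^2\log^2t$. Inserting this into (4) and (3) proves the claim. ∎

*Proof of Lemma 2.* Write $H_k=(\mathbb R^d)^{\otimes k}$. The tensor $G_1=Ag$ is normalized, and $\mathbb E\|G_1\|_{\rm HS}^2\le t^2$. Every tensor below arises from it by orthogonal projections and inherits both properties. In particular, the $a$-th largest eigenvalue of any marginal is at most $t^2/a$.

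Put $V_1=\mathbb R^d$. For $k=2,\dots,l-1$, suppose that $G_{k-1}$ takes values in $V_{k-1}\otimes\mathbb R^d\otimes H_{l-k}$, where $V_{k-1}\subset H_{k-1}$ and $\dim V_{k-1}\le t$. We split it in three steps.

1. Consider the marginal of $G_{k-1}$ on $V_{k-1}\otimes\mathbb R^d$. Let $V_k$ be the span of its eigenvectors with eigenvalues above $t$, so that $\dim V_k\le t$. Let $G_k$ be the projection of $G_{k-1}$ onto $V_k\otimes H_{l-k}$. The remainder $L=G_{k-1}-G_k$ has marginal at most $t$ on $V_{k-1}\otimes\mathbb R^d$.

2. Consider the marginal of $L$ on $H_{l-k}$. Let $V'$ be the span of its eigenvectors with eigenvalues above $t$, so that $\dim V'\le t$. Write $L=L'+L''$, where the last factor of $L'$ lies in $V'^\perp$ and that of $L''$ in $V'$. By (F2), both marginals of the matrix $L'\in(V_{k-1}\otimes\mathbb R^d)\otimes H_{l-k}$ are at most $t$.

3. Order the eigenvectors of the marginal of $L''$ on $V_{k-1}$ by decreasing eigenvalue. For $a=1,2,4,\dots\le t$, let $V(a)$ be spanned by those with numbers $a,\dots,2a-1$. Define $V'(b)\subset V'$ in the same way. By (F2), the projection of $L''$ onto $V(a)\otimes\mathbb R^d\otimes V'(b)$ satisfies the hypotheses of Lemma 1.

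At the end, $G_{l-1}$ is a matrix in $V_{l-1}\otimes\mathbb R^d$. Both of its marginals are at most $t$ by (F1).

We have written $A=\sum_jA_j$. At most $l$ of the pieces $A_jg$ are matrices with both marginals at most $t$. At most $Cl\log^2t$ are three-way tensors covered by Lemma 1. Let $\mathcal K^{(j)}$ be the set $\mathcal K_2$ or $\mathcal K_3$ of the space in which $A_j$ takes its values, and put
$$\mathcal K(A)=\sum_jA_j^*\mathcal K^{(j)}.$$

The orthogonal projection of a unit elementary tensor onto any of these spaces is a product of two or three vectors of norm at most one. It therefore lies in $\mathcal K^{(j)}$. So $\mathcal K(A)$ contains $A^*u$ for every unit elementary $u$, and by convexity and closedness for all $\|u\|_*\le1$.

Finally, $\omega(\mathcal K(A))=\sum_j\mathbb E\sup_{u\in\mathcal K^{(j)}}\langle A_jg,u\rangle$. All dimensions are at most $t^l$, so each matrix piece contributes at most $C\sqrt{tl\log t}$ by Lemma 3. Each other piece contributes at most $C\sqrt{t\log t}$ by Lemma 1. ∎

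Without a computational requirement one can do better. For unit vectors,
$$\Big\|\bigotimes_jv_j-\bigotimes_jv_j'\Big\|^2\le\sum_j\|v_j-v_j'\|^2,$$
since $1-\prod_jc_j\le\sum_j(1-c_j)$ for $c_j\in[-1,1]$. The Sudakov–Fernique inequality, with the comparison process $\sum_j\langle g_j,v_j\rangle$, then gives
$$\omega\big(\{A^*u:\|u\|_*\le1\}\big)\le l\sqrt d\,\|A\|.\tag{5}$$

### 2.3. Statement and proof of main result

Let $n\ge4$, and let $x_1,\dots,x_n$ lie in the unit ball of $H$. We first construct a small convex set that contains $(U(x_j))_{j\le n}$ for all $U\in\mathcal U_p$. Ties between eigenvectors are resolved by a fixed measurable rule.

Let $P_d$ be the projection onto the first $d$ eigenvectors of $\sum_jx_j\otimes x_j$, and let $P_{1/2}=0$. Put
$$\hat w_d=\frac1n\sum_j\|x_j-P_dx_j\|^2,\qquad\bar p=\min\Big\{p,\Big\lceil\frac{\log n}{\log\rho}\Big\rceil\Big\}.$$
Below, $d$ and $m$ are powers of two with $1\le d\le m\le n$. For $1\le l\le\bar p$ and $z\in\mathbb R^n$, define
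$$\Phi_{l,d}z=\sum_jz_j\big[(P_dx_j)^{\otimes l}-(P_{d/2}x_j)^{\otimes l}\big],\qquad\Psi_{l}z=\sum_jz_j\big[x_j^{\otimes l}-(P_mx_j)^{\otimes l}\big].$$
The first bracket has squared norm $\|P_dx_j\|^{2l}-\|P_{d/2}x_j\|^{2l}\le l\|x_j-P_{d/2}x_j\|^2$, and the second is similar. Hence
$$\|\Phi_{l,d}\|_{\rm HS}^2\le l\,n\hat w_{d/2},\qquad\|\Psi_l\|_{\rm HS}^2\le l\,n\hat w_m.\tag{6}$$

Let $\Pi_m$ be the orthogonal projection in $\mathbb R^n$ onto the span of the constant vector and the $m$ leading right singular vectors of all the $\Phi_{l,d}$. Its rank is at most $Cm\log^2n$.

Put $A_{l,d}=\Phi_{l,d}(I-\Pi_m)$ and $a_{l,d}^2=l\,n\hat w_{d/2}/m$. By (6),
$$\|A_{l,d}\|\le a_{l,d},\qquad\|A_{l,d}\|_{\rm HS}\le a_{l,d}\sqrt m.$$
Moreover, $A_{l,d}=0$ if $d^l\le m$, because $\Phi_{l,d}$ has rank at most $d^l$. This covers the cases $l=1$ and $d\le m^{1/p}$.

If $A_{l,d}=0$, put $\mathcal K_{l,d}=\{0\}$. Otherwise we use one of two choices:

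- *Efficient version:* $t_d=\max(d,\sqrt m)$ and $\mathcal K_{l,d}=a_{l,d}\,\mathcal K(A_{l,d}/a_{l,d})$, from Lemma 2 with $t=t_d$.
- *Unrestricted version:* $t_d=d$ and $\mathcal K_{l,d}=\{A_{l,d}^*u:\|u\|_*\le1\}$.

With $\mathbb B$ denoting the unit ball of the relevant Hilbert space, define
$$\mathcal Z_m=\frac R{\sqrt n}\mathbb B+R\sum_{l=1}^{\bar p}\rho^{-l}\Big((I-\Pi_m)\Psi_l^*\mathbb B+\sum_{d\le m}\mathcal K_{l,d}\Big),$$
$$\mathcal C=\big\{F\in[-R,R]^n:\ (I-\Pi_m)F\in\mathcal Z_m\text{ for all }m\big\}.$$

**Lemma 5.** The set $\mathcal C$ is compact and convex, and it contains $(U(x_j))_{j\le n}$ for every $U\in\mathcal U_p$. Moreover,
$$\omega(\mathcal Z_m)\le R+C\sqrt n\,\log^{5/2}n\,\Big(\sqrt{\hat w_m}+\sum_{m^{1/p}<d\le m}\sqrt{\hat w_{d/2}\,t_d/m}\Big).\tag{7}$$

*Proof.* Compactness and convexity are clear. By (1), $|U(x_j)|\le R$, and the orders above $\bar p$ contribute at most $R/n$ to each coordinate. The constant term is removed by $I-\Pi_m$.

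The vector of order $l\le\bar p$ equals $\Psi_l^*u_l+\sum_d\Phi_{l,d}^*u_l$. We have $(I-\Pi_m)\Phi_{l,d}^*u_l=A_{l,d}^*P_d^{\otimes l}u_l$. Both $\|u_l\|$ and $\|P_d^{\otimes l}u_l\|_*$ are at most $R\rho^{-l}$. This proves the inclusion.

The ellipsoid $(I-\Pi_m)\Psi_l^*\mathbb B$ has width at most $\|\Psi_l\|_{\rm HS}$. Now (7) follows from (6), from Lemma 2 or (5), and from $\sum_ll^2\rho^{-l}<\infty$. ∎

**The estimator.** Let $N\ge3$, $\nu=\lceil N/2\rceil$ and $n=2\nu$. To predict at a curve $x$, draw independent uniform signs $s_1,\dots,s_\nu$ and a uniform index $i^*\le\nu$. Put $(a_i,b_i)=(2i-1,2i)$ if $s_i=1$, and $(a_i,b_i)=(2i,2i-1)$ otherwise.

Form the list $x_1,\dots,x_n$ by placing $X_i$ at position $a_i$ for $i\le\nu$, the curve $x$ at position $b_{i^*}$, and $X_{\nu+1},\dots,X_{n-1}$ at the remaining positions. Construct $\mathcal C$ from this list. Without using $i^*$, find $\hat F\in\mathcal C$ with
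$$\sum_{i\le\nu}(Y_i-\hat F_{a_i})^2\le\min_{F\in\mathcal C}\sum_{i\le\nu}(Y_i-F_{a_i})^2+1.\tag{8}$$
The prediction is $\hat f(x)=\hat F_{b_{i^*}}$. We write $\hat f_{\rm eff}$ and $\hat f_{\rm opt}$ for the two versions.

The next bound holds for any spectrum.

**Lemma 6.** Put $w_d=\sum_{j>d}\mu_j$. Under Assumptions 1 and 3, for every power of two $m\le n$,
$$\mathcal E(\hat f)-\inf_{U\in\mathcal U_p}\mathcal E(U)\le C\log^5n\,\Big(\frac mn+\sqrt{\frac{S_m}n}\Big),\qquad S_m=w_m+\max_{m^{1/p}<d\le m}\frac{w_{d/2}\,t_d}m,$$
where an empty maximum is zero.

*Proof.* Take the test curve $X$ as $x$, and attach to each $x_j$ its response $y_j$. For every value of $(s,i^*)$ the pairs $(x_j,y_j)$ are i.i.d. The list is therefore independent of $(s,i^*)$.

Let $L_a(F)$ and $L_b(F)$ be the sums of $(y_j-F_j)^2$ over the positions $a_i$ and $b_i$, respectively. Averaging over $i^*$ gives $\mathcal E(\hat f)=\mathbb EL_b(\hat F)/\nu$.

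Let $F^\circ$ minimize $L_a+L_b$ over $\mathcal C$. It does not depend on $s$. By Lemma 5, for every $U\in\mathcal U_p$,
$$\mathbb EL_b(F^\circ)/\nu=\mathbb E(L_a+L_b)(F^\circ)/n\le\mathcal E(U).$$
It remains to bound $\mathbb E\Delta_b/\nu$, where $\Delta_b=L_b(\hat F)-L_b(F^\circ)$. Define $\Delta_a$ in the same way.

By (8), $\Delta_a\le1$. By convexity of $\mathcal C$, $\Delta_a+\Delta_b\ge\|\hat F-F^\circ\|^2$. Therefore
$$\Delta_b=3\Delta_a+2(\Delta_b-\Delta_a)-(\Delta_a+\Delta_b)\le3+2(\Delta_b-\Delta_a)-\|\hat F-F^\circ\|^2.$$
With $\ell_j(z)=(y_j-z)^2-(y_j-F_j^\circ)^2$ we have
$$\Delta_b-\Delta_a=\sum_is_i\big[\ell_{2i}(\hat F_{2i})-\ell_{2i-1}(\hat F_{2i-1})\big].$$
On $[-R,R]$, each $\ell_j$ is Lipschitz with constant $\Lambda=2R+2\max_j|y_j|$.

Condition on the list and pass to the supremum over $\mathcal C$. Treat the even and odd positions separately, each with half of the quadratic term, and apply Lemma 4 with zero functions at the other positions. Then replace the signs by $\sqrt{\pi/2}\,g_j$, using Jensen's inequality. This gives
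$$\mathbb E_s\Delta_b\le3+2\,\mathbb E_g\sup_{h\in\mathcal C-F^\circ}\Big[\sqrt{2\pi}\,\Lambda\langle g,h\rangle-\tfrac12\|h\|^2\Big].$$
Since $\langle g,h\rangle\le\|\Pi_mg\|\|h\|+\langle g,(I-\Pi_m)h\rangle$, we obtain
$$\mathbb E_s\Delta_b\le3+C\Lambda^2\operatorname{rank}\Pi_m+C\Lambda\,\omega(\mathcal Z_m).$$

Assumption 3 and a union bound give $\mathbb E\Lambda^2\le C\log^2n$. Also $\mathbb E\hat w_d\le w_d$, because $P_d$ minimizes the empirical residual among projections of rank $d$. The claim follows from (7), whose sum has $O(\log n)$ terms, and the Cauchy–Schwarz inequality. ∎

Recall $\gamma_{\rm lin},\gamma_{\rm eff},\gamma_{\rm opt}$ from the introduction, and the corresponding exponents $\beta=1-1/\gamma$.

**Theorem 1.** Let $2\le p\le\infty$ and $N\ge3$. Under Assumptions 1–3,
$$\mathcal E(\hat f_{\rm eff})\le\inf_{U\in\mathcal U_p}\mathcal E(U)+CN^{-\beta_{\rm eff}}\log^5N,$$
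$$\mathcal E(\hat f_{\rm opt})\le\inf_{U\in\mathcal U_p}\mathcal E(U)+CN^{-\beta_{\rm opt}}\log^5N,$$
where $C$ does not depend on $p$. The estimator $\hat f_{\rm eff}$ runs in polynomial time, uniformly in $p$.

*Proof.* Assumption 2 gives $w_d\le Cd^{1-\alpha}$. The function $d^{2-\alpha}$ is monotone on $[m^{1/p},m]$. In the unrestricted version it follows that
$$S_m\le C\max\{m^{1-\alpha},m^{-1-(\alpha-2)/p}\}=Cm^{2-\gamma_{\rm opt}}.$$
The efficient version has the additional term $Cd^{1-\alpha}m^{-1/2}\le Cm^{-1/2-(\alpha-1)/p}$. Since $\gamma_{\rm eff}\le\gamma_{\rm opt}$ for $p\ge2$, it satisfies $S_m\le Cm^{2-\gamma_{\rm eff}}$.

In each case apply Lemma 6 with $n^{1/\gamma}\le m<2n^{1/\gamma}$. The running time is established in Section 3. ∎

**Theorem 2.** Let $2\le p<\infty$, and let $N$ be large.

(a) Every estimator satisfies $\mathcal R_N\ge cN^{-\beta_{\rm opt}}$.

(b) Every linear estimator satisfies $\mathcal R_N\ge cN^{-\beta_{\rm lin}}$. Tikhonov regularization achieves $\mathcal R_N\le CN^{-\beta_{\rm lin}}$.

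(c) Every estimator of degree $N^{o(1)}$ satisfies $\mathcal R_N\ge N^{-\beta_{\rm eff}-o(1)}$.

(d) Suppose that $p=2$ or that the tensor PCA conjecture of order $p$ holds. Then no polynomial-time estimator satisfies $\mathcal R_N=O(N^{-\beta_{\rm eff}-\delta})$ with $\delta>0$.

For $p=\infty$ the same statements hold, with $c$ replaced by $N^{-o(1)}$ and with the conjecture assumed for all orders.

The proof is given in Section 4.

To apply these results to networks, let $\phi$ be a real entire function that is not a polynomial, such as the error function. Put
$$\mathcal F_0=\{\langle v,\cdot\rangle:\|v\|\le1\},\qquad\mathcal F_k=\Big\{\sum_ja_j\,\phi\circ f_j:\ f_j\in\mathcal F_{k-1},\ \sum_j|a_j|\le1\Big\}.$$
The width of these networks is unrestricted.

**Corollary 1.** Let $\alpha\ge2$ and $L\ge1$, and replace $\mathcal U_p$ by $\mathcal F_1\cup\dots\cup\mathcal F_L$ in the definition of $\mathcal R_N$. The supremum of the $\beta$ for which $\mathcal R_N=O(N^{-\beta})$ can be achieved is $1/2$ for linear estimators and $2/3$ for arbitrary estimators. For polynomial-time estimators it is at least $3/5$, with equality if the tensor PCA conjecture holds for all orders.

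*Proof of the upper bounds.* The quantity in (1) is submultiplicative under products of functionals, because $\|u\otimes u'\|_*\le\|u\|_*\|u'\|_*$. If it is at most $r$ for $f$, then it is at most $\sum_k|\phi^{(k)}(0)|r^k/k!$ for $\phi\circ f$. By induction, all these networks lie in $\mathcal U_\infty$ for a suitable $R$. Theorems 1 and 2(b) apply. The lower bounds are proved at the end of Section 4. ∎

**Remark 1.** Call the order *free* if the exponent equals $\alpha/(\alpha+1)$, as in linear functional regression. For arbitrary estimators the order is free exactly when $\alpha\le2$. For $\hat f_{\rm eff}$ it is free when $\alpha\le\frac32+\frac1{2(p-1)}$, and this threshold is sharp under the conjecture. For linear estimators it is never free. For example, with $p=3$ and $\alpha=2$ the three exponents are $4/7<11/17<2/3$.

**Remark 2.** The lower bounds concern the worst law of $X$. They do not exclude faster rates for particular laws, or under the source conditions of [15]. We do not know which logarithmic factors in Theorem 1 are necessary.

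## 3. Computations for the efficient estimator

It is shown in [15] that Tikhonov-regularized PFR can be computed from the inner products $\langle x_i,x_j\rangle$, with a linear system whose size does not depend on $p$. Our estimator has a similar property, although its definition involves spaces of dimension $d^l$.

An eigenvalue decomposition of the Gram matrix gives the coordinates of all $P_dx_j$. The $n\times n$ matrices $\Phi_{l,d}^*\Phi_{l,d}$ and $\Psi_l^*\Psi_l$ have the entries
$$\langle P_dx_i,P_dx_j\rangle^l-\langle P_{d/2}x_i,P_{d/2}x_j\rangle^l\qquad\text{and}\qquad\langle x_i,x_j\rangle^l-\langle P_mx_i,P_mx_j\rangle^l.$$
They determine $\Pi_m$ and the ellipsoids $\Psi_l^*\mathbb B=(\Psi_l^*\Psi_l)^{1/2}\mathbb B$.

Next consider the decomposition in Lemma 2. Let $z_1,\dots,z_{2n}$ be the vectors $P_dx_j$ and $P_{d/2}x_j$. At every stage,
$$G_{k}=\sum_{i=1}^{2n}(M_{k,i}\,g)\otimes z_i^{\otimes(l-k)}$$
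with linear maps $M_{k,i}:\mathbb R^n\to V_k$. This is clear for $k=1$. It persists because $M_{k,i}\,g$ is the projection of $(M_{k-1,i}\,g)\otimes z_i$ onto $V_k$.

We store a basis of $V_k$ by its coordinates in $V_{k-1}\otimes\mathbb R^d$, a space of dimension at most $n^2$. We replace $H_{l-k}$ by the span of the $z_i^{\otimes(l-k)}$, which does not change the sets $A_j^*\mathcal K^{(j)}$. This span has dimension at most $2n$ and Gram matrix $(\langle z_i,z_{i'}\rangle^{l-k})$.

All marginals, projections and maps $A_j$ are thus computed from matrices of polynomial size. Since $\bar p=O(\log n)$, the total number of pieces is polylogarithmic in $n$.

A linear functional is maximized over $\mathcal Z_m$ one summand at a time. This is explicit for an ellipsoid and is a singular value problem for $\mathcal K_2$. For $\mathcal K_3$ it is the bounded semidefinite program (2). That program is strictly feasible at $u=0$, with $\Xi$ and $\Omega$ the multiples of the identity that have trace $1/2$.

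The sets $\mathcal Z_m$ and $\mathcal C$ contain the ball of radius $R/\sqrt n$ about the origin and lie in a ball of polynomial radius. For such sets, weak optimization and weak separation are polynomially equivalent [11, Chapter 4]. We obtain a weak separation oracle for each $\mathcal Z_m$, and hence for $\mathcal C$. The ellipsoid method then solves (8) in time polynomial in $n$ and $\log(2+\max_i|Y_i|)$. A slight contraction towards the origin makes its output exactly feasible.

This completes the proof of Theorem 1. The procedure solves one convex program per prediction and does not return kernels $u_l$. We make no claim about its speed in practice.

## 4. An example giving the lower bounds

Fix a finite order $1\le l\le p$. Choose an orthonormal system $e_{k,j,i}$ in $H$, indexed by $k\ge1$, $j\le l$ and $i\le2^k$. Draw a level $J$ with
$$\mathbb P(J=k)=\pi_k=(2^{\alpha-1}-1)2^{-k(\alpha-1)}.$$
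Given $J$, draw independent uniform indices $I_j\le2^J$ and uniform signs $s_j$. Put
$$X=\frac\eta{\sqrt l}\sum_{j=1}^ls_j\,e_{J,j,I_j}.$$
The operator $\mathbb E(X\otimes X)$ has the eigenvalues $\eta^2\pi_k/(l2^k)$ with multiplicities $l2^k$. Assumptions 1 and 2 therefore hold for a small constant $\eta>0$. This law does not depend on $N$, and the estimator may know it.

For $d=2^k$ and $\theta\in(\mathbb R^d)^{\otimes l}$ with $\|\theta\|_*\le1$, put
$$U_\theta(x)=b_0\sum_{\mathbf i}\theta(\mathbf i)\prod_{j=1}^l\langle e_{k,j,i_j},x\rangle,\qquad b_0=R\rho^{-l}.$$
Then $U_\theta\in\mathcal U_p$. With $b=b_0(\eta/\sqrt l)^l$,
$$U_\theta(X)=b\,\mathbf 1_{\{J=k\}}\,s_1\cdots s_l\,\theta(I).$$
Each cell $\{J=k,\ I=\mathbf i\}$ has probability $q=\pi_kd^{-l}\asymp d^{1-\alpha-l}$. Put $n_0=\lceil2Nq\rceil$ and $\tau_N^2=\sigma^2/(b^2n_0)$. In this section, $\|\cdot\|$ is the Euclidean norm of a tensor.

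**Lemma 7.** Suppose that $Z=\theta+\tau W$ is observed, where $W$ is standard normal and $\tau\le\tau_N$. Every regression estimator $\hat f$ yields a randomized estimator $\hat\theta(Z)$ with
$$\mathbb E\|\hat\theta-\theta\|^2\le\frac{\mathcal R_N(\hat f)}{b^2q}+d^le^{-Nq/3}\|\theta\|^2\qquad\text{for all }\|\theta\|_*\le1.\tag{9}$$
If $\hat f$ has degree $D$, then $\hat\theta$ has degree at most $D$ in $Z$. If $\hat f$ runs in polynomial time and $d\le N$, then so does $\hat\theta$, outside an event of vanishing probability.

*Proof.* By adding noise we may assume that $\tau=\tau_N$. Draw independent standard normal tensors $W_1,\dots,W_{n_0}$, with average $\bar W$. A covariance computation shows that the tensors
$$Z_a=Z+\tau\sqrt{n_0}\,(W_a-\bar W)$$
are independent with law $N(\theta,\sigma^2b^{-2}I)$.

Draw $N$ curves. If some cell is visited more than $n_0$ times, return $\hat\theta=0$. By Chernoff's bound this has probability at most $d^le^{-Nq/3}$. Otherwise give the $a$-th curve in cell $\mathbf i$ the response $b\,s_1\cdots s_lZ_a(\mathbf i)$. Give each curve with $J\ne k$ a fresh $N(0,\sigma^2)$ response. Conditionally on the curves, the responses follow the model with $U=U_\theta$.

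Let $x_{\mathbf i,s}$ be the curve in cell $\mathbf i$ with signs $s$, and put
$$\hat\theta(\mathbf i)=b^{-1}2^{-l}\sum_ss_1\cdots s_l\,\hat f(x_{\mathbf i,s}).$$
By Jensen's inequality, $b^2q\|\hat\theta-\theta\|^2$ is at most the squared $L^2$ distance between $\hat f$ and $U_\theta$ under the law of $X$. This gives (9).

The responses are affine in $Z$, so the degree is preserved. With probability tending to one, all levels drawn are at most $N$. The curves then have descriptions of polynomial length, and the construction takes polynomial time. ∎

In every application below, $d\le N$ and $Nq$ is at least a positive power of $N$. Hence
$$\tau_N^2\asymp\frac1{Nq}\asymp\frac{d^{\,l+\alpha-1}}N,$$
and the last term of (9) is $o(\|\theta\|^2)$. A *spike* is a tensor $v_1\otimes\dots\otimes v_l$ with independent factors, each uniform on $\{\pm d^{-1/2}\}^d$. It has norm one, mean zero and covariance $d^{-l}I$.

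*Proof of Theorem 2(a).* Let $\theta$ have independent uniform entries $\pm h$, where $h=d^{1/2-l}$. Splitting it into fibres along the last index writes it as an average of $d^{l-1}$ unit elementary tensors. Thus $\|\theta\|_*\le1$.

Choose $d\asymp N^{1/(3l+\alpha-2)}$ with $\tau_N\ge h$, and take $\tau=\tau_N$. The sign of each entry is then misjudged with probability at least $\mathbb P(N(0,1)>1)$. So $\mathbb E\|\hat\theta-\theta\|^2\ge c\|\theta\|^2=cd^{1-l}$. By (9),
$$\mathcal R_N\ge cq\,d^{1-l}\asymp N^{-1+1/\gamma},\qquad\gamma=3+\frac{\alpha-2}l.$$
Take $l=1$ and $l=p$. ∎

*Proof of Theorem 2(b).* Let $l=p$, and let $\theta$ be a spike. Choose $d\asymp N^{1/(2l+\alpha-1)}$ with $\tau_N^2\ge d^{-l}$, and take $\tau=\tau_N$. The best affine estimator of $\theta$ has mean squared error $\tau^2/(\tau^2+d^{-l})\ge1/2$. Hence $\mathcal R_N\ge cq\asymp N^{-\beta_{\rm lin}}$.

For the upper bound, use Tikhonov regularization with the bounded features $(\rho^{-l}x^{\otimes l})_{0\le l\le p}$. For finite $p$ this is the estimator of [15] applied to $X/\rho$. The true parameter $(\rho^lu_l)_l$ has norm at most $R$. By [23, Theorem 1], for $\lambda\ge1/N$ the risk is at most $C(\lambda+\mathcal N(\lambda)/N)$. Here $\mathcal N(\lambda)=\operatorname{Tr}((\Sigma+\lambda)^{-1}\Sigma)$, and $\Sigma$ is the second-moment operator of the features.

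Project each tensor factor onto the first $d$ eigenvectors of $\mathbb E(X\otimes X)$. This projection has rank at most $(p+1)d^p$. As in (6), it discards trace at most $Cw_d$. Therefore
$$\mathcal N(\lambda)\le\min_{d\ge1}\big[(p+1)d^p+Cd^{1-\alpha}/\lambda\big]\le C\lambda^{-p/(p+\alpha-1)}\qquad(\lambda\le1).$$
For $p=\infty$, use $\mathcal N(\lambda)\le C/\lambda$ instead. In both cases choose $\lambda=N^{-\beta_{\rm lin}}$. ∎

If $\beta_{\rm eff}=\beta_{\rm opt}$, in particular if $p=2$, then (c) and (d) follow from (a). Otherwise $\gamma_{\rm eff}$ equals
$$\gamma=\frac52+\frac{\alpha-1}l\qquad\text{with }l=p\ge3.$$
In both remaining proofs, $\theta=r^{-1}(\theta_1+\dots+\theta_r)$ is an average of independent spikes. Then $\|\theta\|_*\le1$ and $\mathbb E\|\theta\|^2=1/r$.

*Proof of Theorem 2(c).* First consider a single observation $\lambda\theta_1+W$ with
$$\lambda^2\le\tfrac12d^{l/2}(D+1)^{-l-4}.\tag{10}$$
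By [26, Theorem 2.2 and Section 2.5], every polynomial $f$ of degree at most $D$ in this observation satisfies
$$\big(\mathbb E[f\,\theta_1(\mathbf i_0)]\big)^2\le\mathbb Ef^2\,\sum_{j=0}^D\frac{\lambda^{2j}}{j!}\sum_{\mathbf i_1,\dots,\mathbf i_j}\operatorname{cum}\big(\theta_1(\mathbf i_0),\dots,\theta_1(\mathbf i_j)\big)^2,$$
where $\operatorname{cum}$ is the joint cumulant.

By sign symmetry, a cumulant vanishes unless in each of the $l$ modes every index occurs an even number of times. Counting pairings of $\{0,\dots,j\}$ shows that $j$ must be odd and that at most $(j^jd^{(j-1)/2})^l$ tuples remain. The moment–cumulant formula bounds each cumulant in modulus by $(j+1)^{j+1}d^{-l(j+1)/2}$. By (10), the double sum is at most
$$d^{-3l/2}\sum_{j\ge1}\big(\lambda^2d^{-l/2}(D+1)^{l+4}\big)^j\le d^{-3l/2}.$$
Summing over $\mathbf i_0$ with the Cauchy–Schwarz inequality, every tensor-valued polynomial $\hat\theta$ of degree at most $D$ satisfies
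$$\mathbb E\langle\hat\theta,\theta_1\rangle\le d^{-l/4}\big(\mathbb E\|\hat\theta\|^2\big)^{1/2}.\tag{11}$$

Now let $r=\lfloor d^{l/2}/10\rfloor$, $\tau=\tau_N$ and $\lambda=1/(r\tau)$. Condition (10) holds for a suitable $d\asymp(N(D+1)^{l+4})^{1/(l\gamma)}$. Condition on the auxiliary randomness and on all spikes but one. Then (11), followed by Jensen's inequality, applies to each spike in turn. Hence
$$\mathbb E\|\hat\theta-\theta\|^2\ge\mathbb E\|\hat\theta\|^2-2d^{-l/4}\big(\mathbb E\|\hat\theta\|^2\big)^{1/2}+\frac1r\ge\frac1r-d^{-l/2}\ge\frac{9}{10r}.$$
By (9),
$$\mathcal R_N\ge cq/r\asymp d^{-l(\gamma-1)}=N^{-1+1/\gamma-o(1)}.\qquad∎$$

*Proof of Theorem 2(d).* Suppose that a polynomial-time estimator has $\mathcal R_N=O(N^{-1+1/\gamma-\delta})$. Fix $0<\epsilon<\min(\delta/5,1/8)$, and take a tensor PCA instance of dimension $\bar d$.

Let $d$ be the largest power of two with $ld\le\bar d$. Restrict the $l$ modes to disjoint blocks of size $d$, obtaining a tensor $T$. With a fresh standard normal tensor $W'$, form $T_\pm=(T\pm W')/\sqrt2$. These two tensors have independent standard normal noise. Under the alternative, both have mean $\lambda\theta_1$, where $\theta_1$ is a spike and $\lambda\asymp d^{l/4-\epsilon}$ is known.

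Put $r=\lceil d^{l/2-3\epsilon}\rceil$ and $\tau=1/(r\lambda)$. Draw further spikes $\theta_2,\dots,\theta_r$, and set
$$Z=\tau T_++r^{-1}(\theta_2+\dots+\theta_r).$$
Under the alternative, $Z=\theta+\tau W$. Let $N$ be the largest integer with $\tau_N\ge\tau$, so that $N\asymp d^{l\gamma-8\epsilon}$. Compute $\hat\theta(Z)$ by Lemma 7. Reject the null hypothesis if
$$\langle\hat\theta,T_-\rangle>d^{\epsilon/4}\|\hat\theta\|.$$
Under the null hypothesis, $T_-$ is standard normal and independent of $\hat\theta$. The rejection probability therefore tends to zero.

Under the alternative, put $\Delta=\hat\theta-\theta$. We have
$$\mathcal R_N/q\le C\tau^2d^lN^{-\delta}\le Cr^{-1}d^{5\epsilon-\delta},$$
so (9) gives $\mathbb E\|\Delta\|^2=o(1/r)$.

The Gram matrix of $\theta_1,\dots,\theta_r$ differs from the identity by at most $r^2d^{-l}=o(1)$ in expected squared Hilbert–Schmidt norm. Thus the event $\mathcal A$ that its operator norm is at most $2$ has probability tending to one. On $\mathcal A$,
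$$\|\theta\|^2\le2/r,\qquad\sum_j\langle\Delta,\theta_j\rangle^2\le2\|\Delta\|^2.$$
The estimator depends on the spikes only through their average. By exchangeability,
$$\mathbb E\big[\mathbf 1_{\mathcal A}\langle\Delta,\theta_1\rangle^2\big]\le\frac2r\,\mathbb E\|\Delta\|^2=o(r^{-2}).$$
Also $\mathbb E(r\langle\theta,\theta_1\rangle-1)^2=(r-1)d^{-l}\to0$.

Consequently, with probability tending to one, $\langle\hat\theta,\theta_1\rangle\ge1/(2r)$ and $\|\hat\theta\|\le2/\sqrt r$. On this event, $\langle\hat\theta,T_-\rangle/\|\hat\theta\|$ is conditionally normal with variance one and mean at least $\lambda/(4\sqrt r)\asymp d^{\epsilon/2}$. The test rejects with probability tending to one, contrary to the conjecture. ∎

For $p=\infty$, these lower bounds hold with every finite $l$. Taking $l=1$ in (a), and $l$ arbitrarily large in (a)–(d), completes the proof of Theorem 2.

*Proof of the lower bounds in Corollary 1.* Since $\phi$ is not a polynomial, $\phi^{(l)}(0)\ne0$ for infinitely many $l$. Fix such an $l\ge3$.

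Every $\theta$ used above is an average of unit tensors $v_1\otimes\dots\otimes v_l$ in which the nonzero entries of each $v_j$ have equal modulus. Identify $v_j$ with $\sum_iv_j(i)e_{k,j,i}$. Put $t_j=\zeta\langle v_j,x\rangle$ with $0<\zeta\le l^{-1/2}$, and consider the identity
$$2^{-l}\sum_{s\in\{\pm1\}^l}s_1\cdots s_l\,\phi\Big(\sum_js_jt_j\Big)=t_1\cdots t_l\,\psi(t),\qquad\psi(t)=2^{-l}\int_{[-1,1]^l}\phi^{(l)}\Big(\sum_jz_jt_j\Big)\,dz.$$
Its left-hand side belongs to $\mathcal F_1$.

The function $\psi$ is even in each variable. It is therefore constant on the part of the support of $X$ where $t_1\cdots t_l\ne0$. For a small $\zeta$ independent of $d$, this constant has modulus at least $|\phi^{(l)}(0)|/2$.

The class $\mathcal F_1$ is convex and symmetric. With $b_0=\zeta^l|\phi^{(l)}(0)|/2$, every $U_\theta$ used above thus agrees almost surely with an element of $\mathcal F_1$. The preceding proofs need only that $b_0$ is a positive constant. Letting $l\to\infty$ gives the exponents $1/2$, $3/5$ and $2/3$. ∎
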